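# A Short Convergence Proof for Generalized Quadratic Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence results of Zhu, Zhou, Pan, and Zhao for their generalized quadratic multiplier algorithm. The setting is theirs: the problem is feasible, the objective is bounded below, the subproblems are solved globally, and the penalty parameters are unbounded. One inequality for a single subproblem shows that the constraint violation tends to zero and that $f(x^k)$ tends to the right limit of the perturbation function at the origin. The optimality of accumulation points follows at once, and so does the necessary and sufficient condition for $f(x^k)$ to converge to the optimal value. Neither the iterates nor the multipliers need be bounded.

## 1. Introduction

We consider the possibly nonconvex program

$$
\begin{aligned}
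\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0,\quad i=1,\dots,m,\\
& h_j(x)=0,\quad j=1,\dots,l,\\
& x\in\Omega,
\end{aligned}\tag{P}
$$

with continuous functions $f,g_i,h_j:\mathbb R^n\to\mathbb R$ and a closed set $\Omega\subseteq\mathbb R^n$. Let $v(\alpha)$ be the optimal value when each constraint on $g_i$ and $h_j$ is relaxed by $\alpha\ge0$, and let $v_+=\lim_{\alpha\to0^+}v(\alpha)$.

Multiplier methods for (P) go back to Hestenes [1] and Powell [2]. For the quadratic augmented Lagrangian, Rockafellar [3] showed under a growth condition that the dual optimal value is the asymptotic optimal value $v_+$. When the subproblems are solved globally, optimality of accumulation points has been proved with safeguarded multipliers [4], and also with multipliers whose squared norm grows more slowly than the penalty parameter [5, Theorem 3.5]. For divergent iterates, Wang and Li [6] gave a necessary and sufficient condition for convergence of the objective values; see also [7, 8].

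Zhu, Zhou, Pan, and Zhao [9] proposed a generalized quadratic augmented Lagrangian with a nonmonotone penalty rule. Their main results concern a feasible problem with $f$ bounded below, globally solved subproblems, and unbounded penalty parameters. They state that every accumulation point of the iterates $x^k$ is optimal [9, Theorem 2.3], and that $f(x^k)\to v(0)$ if and only if $v$ is lower semicontinuous, or equivalently continuous, from the right at $0$ [9, Theorem 2.5]. Their proofs use three arguments by contradiction and a diagonal choice of comparison points. They also make two assumptions that are absent from the statements. The proof of the first theorem supposes that the penalty parameter is reset at every late iteration, and the proof of sufficiency in the second supposes that $\{x^k\}$ converges.

The most economical complete route that we know in the literature is Dolgopolik's universal convergence theorem [10, Theorem 1], which covers far more general methods. It yields $f(x^k)\to v_+$ once one has verified weak duality, asymptotic feasibility, and two asymptotic conditions on the penalty term. Its proof obtains the lower bound from a subsequence and two cases, and the upper bound from two further cases and a diagonal choice of comparison points.

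In this paper we prove both theorems of [9], as stated there, from the single estimate

$$
f(\bar x)+\frac c4\,r(\bar x)^2\le v_++\frac{\|y\|^2}{c}. \tag{1.1}
$$

Here $\bar x$ is a global solution of the subproblem with multiplier $y$ and penalty parameter $c$, and $r$ is the constraint violation. The simplification has two sources. First, we let the perturbation vanish while the subproblem is held fixed, so comparison points never have to be matched with iterations. Second, we keep the penalty term in the resulting inequality, so asymptotic feasibility needs no separate argument. The limit of $f(x^k)$ is then found without contradiction or subsequences, and no outside result is used.

The ingredients are classical. Completing the square is the shifted penalty of [2, 3], the bound on the subproblem value by $v_+$ comes from [3] in the quadratic case, and the limit formula is of the type found in [8, 10]. Our contribution is the shorter proof, which also dispenses with the two extra assumptions made in [9]. The separate first-order statements [9, Lemma 2.2 and Theorem 2.4] are neither used nor discussed.

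Section 2 recalls the algorithm and contains the proof. Section 3 gives two examples, and Section 4 concludes.

## 2. Multiplier Algorithms

For $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^l$ and $c>0$, the augmented Lagrangian of [9] is

$$
L(x,y,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j^2(x)\Big)+\frac1{2c}\sum_{i=1}^m\Big(\max{}^2\{0,\phi(cg_i(x))+\lambda_i\}-\lambda_i^2\Big). \tag{2.1}
$$

Norms are Euclidean. The following assumptions hold throughout this section.

- $(A_1)$ The function $\phi:\mathbb R\to\mathbb R$ is continuously differentiable and increasing, $\phi(0)=0$, and $\phi(a)\ge a$ for $a\ge0$.
- $(A_2)$ $f_*:=\inf_{x\in\Omega}f(x)>-\infty$.
- $(A_3)$ Problem (P) has a feasible point.

The first two are implied by the assumptions of [9]. The third is used there in the form $v(0)<+\infty$ [9, (2.12)], and Example 3.2 shows that it cannot be omitted. As in [9], the subproblems in Step 4 below are assumed to have solutions.

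**Algorithm 2.1** (see [9]).

*Step 1.* Choose $M>0$, positive numbers $\varepsilon_k\to0$, $x^0\in\mathbb R^n$, $y^0=(\lambda^0,\mu^0)\in\mathbb R^m_+\times\mathbb R^l$, and $c_0>0$. Put $k=0$.

*Step 2.* Define $y^{k+1}=(\lambda^{k+1},\mu^{k+1})$ by

$$
\lambda_i^{k+1}=\max\{0,\phi(c_kg_i(x^k))+\lambda_i^k\}\,\phi'(c_kg_i(x^k)),\qquad \mu_j^{k+1}=\mu_j^k+c_kh_j(x^k). \tag{2.2}
$$

*Step 3.* If $|\lambda_i^{k+1}|\le M$, $|\mu_j^{k+1}|\le M$, $g_i(x^k)\le\varepsilon_k$, and $|h_j(x^k)|\le\varepsilon_k$ for all $i,j$, keep

$$
c_{k+1}=c_k. \tag{2.3}
$$

Otherwise, reset

$$
c_{k+1}=(k+1)\max\{1,\|\lambda^{k+1}\|^2,\|\mu^{k+1}\|^2\}. \tag{2.4}
$$

*Step 4.* Let $x^{k+1}$ be a global minimizer of $L(\cdot,y^{k+1},c_{k+1})$ over $\Omega$. Increase $k$ by one and return to Step 2.

We leave out the stopping test of [9], since a run with unbounded $\{c_k\}$ is necessarily infinite.

Define the constraint violation, the relaxed feasible sets, and the perturbation function by

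$$
\begin{gathered}
r(x)=\max\{0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_l(x)|\},\\
\Omega(\alpha)=\{x\in\Omega\mid r(x)\le\alpha\},\qquad v(\alpha)=\inf_{x\in\Omega(\alpha)}f(x)\qquad(\alpha\ge0).
\end{gathered}\tag{2.5}
$$

Since $v$ is nonincreasing, the limit $v_+=\lim_{\alpha\to0^+}v(\alpha)$ exists, and $f_*\le v_+\le v(0)<+\infty$.

We begin with the estimate for one subproblem.

**Lemma 2.2.** *Let $y\in\mathbb R^{m+l}$ and $c>0$. If $\bar x$ minimizes $L(\cdot,y,c)$ over $\Omega$, then (1.1) holds.*

*Proof.* Let $w(x)\in\mathbb R^{m+l}$ have the components

$$
w_i(x)=\max\{0,\phi(cg_i(x))+\lambda_i\},\qquad w_{m+j}(x)=\mu_j+ch_j(x),
$$

so that $2cL(x,y,c)=2cf(x)+\|w(x)\|^2-\|y\|^2$.

Let $\alpha>0$ and $z\in\Omega(\alpha)$. By $(A_1)$, both $\phi(cg_i(z))$ and $c|h_j(z)|$ are at most $\phi(c\alpha)$. Hence $|w_p(z)|\le|y_p|+\phi(c\alpha)$ for every $p$, and $L(\bar x,y,c)\le L(z,y,c)$ gives

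$$
2cf(\bar x)+\|w(\bar x)\|^2\le 2cf(z)+\sum_{p=1}^{m+l}\big(|y_p|+\phi(c\alpha)\big)^2 .
$$

Take the infimum over $z\in\Omega(\alpha)$, and then let $\alpha\to0^+$. This yields

$$
2cf(\bar x)+\|w(\bar x)\|^2\le 2cv_++\|y\|^2. \tag{2.6}
$$

Next, $ch_j(\bar x)=w_{m+j}(\bar x)-\mu_j$, and $cg_i(\bar x)\le\phi(cg_i(\bar x))\le w_i(\bar x)-\lambda_i$ whenever $g_i(\bar x)\ge0$. Therefore

$$
c^2r(\bar x)^2\le\|w(\bar x)-y\|^2\le2\|w(\bar x)\|^2+2\|y\|^2. \tag{2.7}
$$

Adding half of (2.7) to (2.6) and dividing by $2c$ gives (1.1). $\square$

The second lemma contains all that we need from the algorithm's update rules. It allows (2.3) and (2.4) to alternate in any order.

**Lemma 2.3.** *If the sequence $\{c_k\}$ of Algorithm 2.1 is unbounded, then $c_k\to\infty$ and $\delta_k:=\|y^k\|^2/c_k\to0$.*

*Proof.* Unboundedness requires infinitely many resets. If $c_s$ comes from a reset, then $c_k\ge s$ for all $k\ge s$. Thus $c_k\to\infty$.

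For $k\ge1$, we have $\|y^k\|^2\le(m+l)M^2$ if $c_k$ comes from (2.3), and $\|y^k\|^2\le2c_k/k$ if it comes from (2.4). So $\delta_k\le(m+l)M^2/c_k+2/k\to0$. $\square$

We can now prove the main result. Parts (i) and (ii) are Theorems 2.3 and 2.5 of [9], respectively.

**Theorem 2.4.** *Assume $(A_1)$–$(A_3)$, let $\{x^k\}$ be generated by Algorithm 2.1, and suppose that $\{c_k\}$ is unbounded. Then*

$$
\lim_{k\to\infty}r(x^k)=0,\qquad\lim_{k\to\infty}f(x^k)=v_+. \tag{2.8}
$$

*Consequently:*

*(i) every accumulation point of $\{x^k\}$ is an optimal solution of (P);*

*(ii) whether or not $\{x^k\}$ has an accumulation point, the following are equivalent:*

- *(a) $\lim_{k\to\infty}f(x^k)=v(0)$;*
- *(b) $\liminf_{\alpha\to0^+}v(\alpha)\ge v(0)$;*
- *(c) $\lim_{\alpha\to0^+}v(\alpha)=v(0)$.*

*Proof.* By Lemma 2.2,

$$
f(x^k)+\frac{c_k}4\,r(x^k)^2\le v_++\delta_k\qquad(k\ge1). \tag{2.9}
$$

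Since $f(x^k)\ge f_*$, Lemma 2.3 gives $r(x^k)\to0$. So for each $\alpha>0$ and all large $k$ we have $x^k\in\Omega(\alpha)$, and therefore

$$
v(\alpha)\le f(x^k)\le v_++\delta_k .
$$

Letting $k\to\infty$ and then $\alpha\to0^+$ proves (2.8).

An accumulation point $x^*$ lies in the closed set $\Omega$. By (2.8) and continuity, $r(x^*)=0$ and $f(x^*)=v_+\le v(0)$, which proves (i). Finally, by (2.8) and $v_+\le v(0)$, each of (a), (b), and (c) says that $v_+=v(0)$. This proves (ii). $\square$

*Remark 2.5.* Substituting (2.8) back into (2.9) gives the rate $r(x^k)=o(c_k^{-1/2})$. The proof never uses the multiplier formula (2.2), so the theorem holds for any choice of $y^{k+1}$ in Step 2. It also holds if $x^k\in\Omega$ solves its subproblem only to within $\eta_k\to0$ in value, since this merely adds $\eta_k$ to the right side of (2.9).

## 3. Examples

The examples are not needed for the proof. Both have $n=l=1$ and $m=0$. The first shows that iterates without accumulation points do occur, and that (a)–(c) may then either hold or fail.

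*Example 3.1.* Let $\Omega=\{0\}\cup[1,\infty)$ and $\beta\ge0$. Take bounded smooth functions $f,h$ on $\mathbb R$ with

$$
f(0)=\beta,\quad h(0)=0,\qquad f(x)=-\frac1x,\quad h(x)=\frac1{x^2}\quad(x\ge1).
$$

The only feasible point is $0$. Thus $v(0)=\beta$, while $v(\alpha)=-\sqrt\alpha$ for $0<\alpha\le1$, so $v_+=0$. On $[1,\infty)$,

$$
L(x,\mu,c)=-\frac1x+\frac{\mu}{x^2}+\frac{c}{2x^4},
$$

which is negative for large $x$ and tends to $0$ as $x\to\infty$. Since $L(0,\mu,c)=\beta\ge0$, every subproblem is solvable and all its solutions lie in $[1,\infty)$.

Suppose that $\{c_k\}$ were bounded. Then only finitely many resets occur, so for large $k$ we have $c_k=c$, $|\mu^k|\le M$, and $h(x^k)\le\varepsilon_k$. It follows that $x^k\to\infty$ and $L(x^k,\mu^k,c)\to0$. This is impossible, because for a fixed, sufficiently large $z$,

$$
L(x^k,\mu^k,c)\le-\frac1z+\frac M{z^2}+\frac c{2z^4}<0 .
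$$

Hence $\{c_k\}$ is unbounded, and (2.8) gives $x^k\to\infty$ and $f(x^k)\to0$. Statements (a)–(c) hold when $\beta=0$ and fail when $\beta>0$.

*Example 3.2.* Let $\Omega=\{0\}$, $f\equiv0$, and $h\equiv1$, so that $(A_3)$ fails. A reset occurs whenever $\varepsilon_k<1$, and hence $c_k\to\infty$. The iterates $x^k=0$, $k\ge1$, converge to an infeasible point. Moreover, $v(\alpha)=+\infty$ for $0\le\alpha<1$, so (b) and (c) hold while (a) fails. Thus both parts of Theorem 2.4 can fail without $(A_3)$.

## 4. Conclusions

For a feasible problem whose objective is bounded below, and with globally solved subproblems, the two main theorems of [9] on unbounded penalty parameters follow from inequality (1.1). The penalty rule enters only through $c_k\to\infty$ and $\|y^k\|^2/c_k\to0$. Under these conditions the objective values converge to $v_+$, and the criterion of [9] says exactly that $v_+$ is the optimal value.
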